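\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\SW}{\text{SW}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\allowdisplaybreaks

\title{\bf Gerrymander-Proof Distributed Voting with Public Lotteries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed voting, each district names one of $m$ alternatives as its representative, and one of the representatives is elected. A mechanism is gerrymander-proof if the distribution of the winner does not depend on the district map. Point-voting schemes have this property, but they do not reliably elect even a large majority. We first show that the standard model offers nothing else: with at least three alternatives, two or more equal districts of at least two agents, and a common neutral in-district rule that does not ignore the ballots, point-voting is the only gerrymander-proof mechanism.

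Our main result is that this barrier disappears if the random numbers of the local lotteries, drawn after the map and the ballots are fixed, are made public. We keep a suitable point-voting lottery in the districts and implement any voting rule that depends only on the frequencies of the rankings, up to a perturbation of these frequencies and an exponentially unlikely fallback. The distribution of the winner is exactly the same on all maps in which no district holds more than a $1/k$ fraction of the agents. For fixed $m$ the perturbation has order $1/\sqrt{k}$, which is optimal even without gerrymander-proofness. When $k$ is sufficiently large in terms of $m$, this gives gerrymander-proof mechanisms with distortion arbitrarily close to $1$ for unit-sum cardinal ballots, and $O(\sqrt m)$ for rankings.
\end{abstract}

\section{Introduction}
Many collective decisions are taken in two stages. The agents vote in districts, each district sends a single name to a central body, and this body elects one of the names it has received. The result then depends on the map as well as on the votes. With two parties and majority rule at both stages, little more than a quarter of the agents can prevail if the boundaries are drawn in their favor. Drawing them for this purpose is known as {\em gerrymandering}.

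Two lines of research have studied this dependence. The axiomatic literature asks which two-stage rules are immune to it, and its answers for deterministic rules are negative: immunity forces the rule to give individual agents a form of veto \citep{chambers2008,bervoets2012}. The literature on {\em distortion} \citep{procaccia2006,boutilier2015} asks how much social welfare can be lost. \citet{fmv2020} introduced this question for districts and proved that the worst-case loss of plurality-based deterministic mechanisms grows with the number of districts.

\citet{fv2023} found a way out through randomization. In a {\em point-voting scheme}, a random agent is selected and her ballot determines a lottery over the alternatives. If each district runs such a scheme, and a district is then selected in proportion to its size, the winner is distributed as if there were no districts. In particular, the scheme of \citet{boutilier2015} keeps its distortion of $O(\sqrt{m\log m})$ on every map, where $m$ is the number of alternatives.

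\subsection{Beyond point-voting schemes}
Point-voting is linear in the ballots, and this has a high price. In a two-party election, a party with $60\%$ of the vote loses at least $40\%$ of the time, however large the electorate is. Consistently with this, point-voting generally did worse than the deterministic rules in the experiments of \citet{fv2023}. We therefore ask which other voting rules can be run through districts so that the map has no effect. In particular, can such a mechanism reliably elect the winner of the popular vote?

The answer depends on whether the central body sees the random numbers that the districts use. We call the local lotteries {\em private} if it does not, which is the model of \citet{fv2023}, and {\em public} if it does. These numbers are independent of the ballots, so in both models a district reports nothing about its ballots beyond one name.

\subsection{Our Contributions}
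Table~\ref{tab:results} summarizes the contrast between the two models.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & Private lotteries & Public lotteries \\ \hline
Rules on ranking frequencies & point-voting only$^*$ & all, up to vanishing noise \\
Margin that a majority needs & does not vanish with $k$ & $\Theta(1/\sqrt k)$ \\
Cardinal distortion & $\Omega(\sqrt m)^*$ & $1+o(1)$ \\ \hline
\end{tabular}
\caption{Gerrymander-proof mechanisms for fixed $m$, large districts and $k\to\infty$. The margin refers to a sufficiently small fixed error probability. Starred entries assume $m\ge3$ and a common neutral in-district rule that does not ignore the ballots.}
\label{tab:results}
\end{table}

\smallskip\noindent
{\bf Private Lotteries.}
In Section~\ref{sec:private} we prove a converse to the theorem of \citet{fv2023}. Suppose that there are $m\ge3$ alternatives and $k\ge2$ equal districts of at least two agents, all using the same neutral rule. If this rule does not ignore the ballots, then gerrymander-proofness forces it to be a point-voting scheme, and forces the winner to be the representative of a uniformly random district. Dropping neutrality does not recover majority rule: if districts have at least $m$ agents, the probability of overruling a clear majority does not vanish as $k$ grows. For two alternatives we also prove a robust bound. A mechanism that reliably respects a small margin $\varepsilon\ge1/\sqrt k$ lets the map shift the winning probability by $\Omega(1/(k\varepsilon^2))$.

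\smallskip\noindent
{\bf Public Lotteries.}
Our main result is Theorem~\ref{thm:main} in Section~\ref{sec:public}. It applies an arbitrary decision rule to a national tally of the ballots, perturbed by noise of order $1/\sqrt k$. The hidden constant depends on the dimension of the tally and on the local scheme. The decision stands except with a probability that is exponentially small in $k$ times the point-voting score of the chosen alternative. Moreover:
\begin{itemize}
\item The representatives have the same joint distribution as under distributed point-voting, and the winner is always one of them.
\item The distribution of the winner is exactly the same on every map whose districts hold at most a $1/k$ fraction of the agents each, whatever their number and sizes.
\end{itemize}
For {\sc Plurality}, {\sc Borda}, all other positional scoring rules and {\sc Range-Voting}, the local election is simple. The score of each alternative is divided by a public random handicap, and the highest ratio wins. A second local election covers every rule that depends only on the frequencies of the rankings, such as {\sc Copeland} or {\sc STV}. For fixed $m$, we show that no distributed mechanism improves on the order $1/\sqrt k$, even if it is not gerrymander-proof.

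\smallskip\noindent
{\bf Distortion.}
For unit-sum cardinal ballots we obtain a gerrymander-proof mechanism with distortion $1+\varepsilon$ once $k$ is at least a constant times $m^4\log m/\varepsilon^2$. For rankings and $k$ sufficiently large in terms of $m$, we obtain distortion $O(\sqrt m)$, the optimal order for centralized rules.

\smallskip
All guarantees concern the distribution of the winner when the map and the ballots are fixed before the lotteries are drawn. Our mechanism for two alternatives is elementary and strategyproof. The general one has large constants, and we do not claim that it is strategyproof or computationally efficient.

\subsection{Further Related Work}
\citet{chambers2008} characterized the anonymous and unanimous deterministic rules for which direct and indirect voting agree, and \citet{bervoets2012} studied gerrymander-proof deterministic two-step rules with unanimous local rules. \citet{mori2026} recently proved an impossibility theorem for the aggregation of preference orders. The distortion of distributed voting has also been studied for metric preferences \citep{afv2022,abam2025}. \citet{cp2011} showed that randomized plurality ballots give distortion close to $1$ when there are many voters. Thus low distortion from many independent local lotteries is not new in itself. The new feature of our distortion bounds is that they come with exact independence of the map.

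Our mechanism for two alternatives is an application of subtractive dithering \citep{roberts1962}; it is a one-bit instance of the Irwin--Hall mechanism of \citet{hegazy2024}. The latter paper studies distributed mean estimation with an exactly prescribed error distribution, and is the closest to ours in its technical aim. \citet{bassily2015} use public randomness to compress locally private reports to one bit. Our problem has two further constraints: the message is a single alternative with a prescribed distribution, and the output must be one of the messages. The handicap rule is the classical exponential-clocks, or Gumbel-max, method of sampling (see, e.g., \citealp{buchbinder2013}). Exact sampling from a function of unknown probabilities is the subject of Bernoulli factories \citep{keane1994}.

\section{Preliminaries}\label{sec:prelims}
There are $n$ agents and a set $A$ of $m\ge2$ alternatives. We write $\Delta(A)\subset\R^m$ for the set of lotteries over $A$, and $e_a$ for the point mass on $a$. Agent $i$ has a unit-sum valuation $v_i\in\Delta(A)$. Her {\em ballot} is $v_i$ in the cardinal setting, and a ranking consistent with $v_i$ in the ordinal setting. An {\em electorate} is a multiset of $n$ ballots.

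A {\em map} assigns the agents to labeled nonempty districts, and $n_d$ denotes the size of district $d$. A map is {\em symmetric} if it has $k$ districts of size $\lambda=n/k$. It is {\em $k$-bounded} if $n_d\le n/k$ for all $d$, with any number of districts. Our negative results use only symmetric maps, while the main theorem covers all $k$-bounded maps.

\subsection{Mechanisms}
A distributed mechanism has two steps:
\begin{itemize}
\item An {\em in-district rule} draws a representative $\rho_d\in A$ for each district $d$, independently across districts, from a distribution that depends on the multiset of ballots in $d$.
\item An {\em over-districts rule} sees the representatives and the district sizes, and elects one of the representatives, possibly at random.
\end{itemize}
This describes {\em private lotteries}. With {\em public lotteries}, each district also has a random {\em seed}, which both its in-district rule and the over-districts rule may read. The seeds are mutually independent, and their distribution does not depend on the ballots.

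Different districts may use different rules, unless we say that the rule is {\em common}. A rule is {\em neutral} if it commutes with permutations of the alternatives.

\subsection{Gerrymander-proofness and majorities}
A mechanism is {\em gerrymander-proof} on a class of maps if, for every electorate, all maps in the class give the same distribution of the winner. If no class is mentioned, we mean the symmetric maps for the given $k$ and $\lambda$.

Fix two ballots with distinct favorite alternatives $a$ and $b$; in the cardinal setting take $e_a$ and $e_b$. A {\em two-party electorate} contains only these two ballots. A mechanism is {\em $(\varepsilon,\delta)$-majoritarian} if, for all two-party electorates and symmetric maps, a party with at least a $1/2+\varepsilon$ share of the agents wins with probability at least $1-\delta$.

\subsection{Social Welfare and Distortion}
The social welfare of $a$ is $\SW(a)=\sum_i v_i(a)$. The {\em distortion} of a mechanism with winner $w$ is the supremum of $\max_a\SW(a)/\E[\SW(w)]$ over valuations, consistent ballots, and maps in the class under consideration. Note that $\max_a\SW(a)\ge n/m$.

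\subsection{Point-voting schemes}
Let $q$ be a neutral function from ballots to $\Delta(A)$. The {\em point-voting scheme} $q$ selects a uniformly random ballot $\beta$ and draws an alternative from $q(\beta)$. For rankings, this means that the alternative in position $j$ is drawn with some probability $p_j$. The usual definition \citep{barbera1978} also requires $p_1\ge\dots\ge p_m$, which we do not need. For cardinal ballots, an example is $q(v)=v$.

Let $x_d$ be the average of $q(\beta)$ over district $d$, and let $\bar x=\sum_d(n_d/n)x_d$ be its average over the electorate. The mechanism of \citet{fv2023} draws $\rho_d$ from $x_d$ and elects $\rho_d$ with probability $n_d/n$. Its winner has distribution $\bar x$ on every map.

\section{Mechanisms with private lotteries}\label{sec:private}
We begin with the characterization. It assumes no symmetry of the over-districts rule, and holds for both kinds of ballots.

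\begin{theorem}\label{thm:char}
Let $m\ge3$ and $k,\lambda\ge2$. Consider a mechanism with private lotteries and a common neutral in-district rule $g$ that is not identically uniform. It is gerrymander-proof if and only if $g$ is a point-voting scheme and the winner is the representative of a uniformly random district.
\end{theorem}

\begin{proof}
The ``if'' direction was just recalled, so suppose that the mechanism is gerrymander-proof. Identify each alternative $a$ with $e_a$ and extend the over-districts rule to a multilinear function $F:(\R^m)^k\to\R^m$. If the districts contain the multisets $P_1,\dots,P_k$, the winner has distribution $F(g(P_1),\dots,g(P_k))$.

The values of $g$ include a non-uniform lottery and all its permutations. Their differences therefore span all vectors with sum zero, and the values themselves span $\R^m$. Relabeling the districts is a change of map, so $F$ is symmetric.

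Call a symmetric bilinear form $B$ on $\R^m$ {\em stable} if $B(g(P),g(Q))$ depends only on the multiset union of $P$ and $Q$. The stable forms are a linear space, which is closed under permutations of $A$ because $g$ is neutral. For all $c,\rho_3,\dots,\rho_k\in A$, the form $F_c(\cdot,\cdot,\rho_3,\dots,\rho_k)$ is stable, since each $e_{\rho_d}$ is a linear combination of values of $g$.

\smallskip\noindent{\em Step 1: a stable form in one coordinate.}
Fix $c\in A$. Among the tuples $\rho$ with $F_c(\rho)>0$, take one with the fewest occurrences of $c$. The winner is always a representative, so such tuples exist and contain $c$, and we may assume that $\rho_1=c$. The matrix of $F_c(\cdot,\cdot,\rho_3,\dots,\rho_k)$ is nonnegative and nonzero. By minimality, it vanishes outside row $c$ and column $c$.

Average this form over the permutations that fix $c$. The result has an entry $\nu\ge0$ at $(c,c)$ and a common entry $\mu\ge0$ in the rest of that row and column, where $(\mu,\nu)\ne(0,0)$. On lotteries $y,y'$ it equals
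\begin{equation}\label{eq:form}
\mu(y_c+y'_c)+(\nu-2\mu)\,y_cy'_c .
\end{equation}
By permuting $A$, we get a stable form~\eqref{eq:form} for every $c$, with the same $\mu$ and $\nu$.

\smallskip\noindent{\em Step 2: $\nu=2\mu$.}
Suppose otherwise, and let $t=\mu/(\nu-2\mu)$. Either $t\ge0$ or $t\le-1/2$. Since $m\ge3$, the number $\theta=1/m+t$ is nonzero. Put $h=g+t\one$. By~\eqref{eq:form}, the coordinatewise product $h(P)\circ h(Q)$ depends only on the union of $P$ and $Q$.

Let $*$ stand for a uniformly random relabeling of a fixed ballot, independent at each occurrence. When $h$ has such arguments, we mean its expectation. Neutrality gives $h(*,\dots,*)=\theta\one$. Fix a ballot $\beta$ and let $u=h(\beta,*,\dots,*)$. Exchanging $\beta$ with one $*$ shows that
\begin{equation}\label{eq:swap}
\theta\,h(\beta,R)=h(*,R)\circ u
\end{equation}
for every list $R$ of $\lambda-1$ ballots or symbols $*$. For $R=(\beta,*,\dots,*)$ the right-hand side is $u\circ u$. Every value of $h$ has coordinate sum $m\theta$, so $\sum_cu_c^2=m\theta^2$ and $\sum_cu_c=m\theta$. Hence $u=\theta\one$.

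Now~\eqref{eq:swap} says that $h(\beta,R)=h(*,R)$ for all $\beta$ and $R$. Replacing the ballots one at a time gives $h\equiv\theta\one$. Thus $g$ is identically uniform, a contradiction.

\smallskip\noindent{\em Step 3: the in-district rule.}
We have $\nu=2\mu>0$, so $g(P)+g(Q)$ depends only on the union. It follows that $g(\beta,R)-g(\beta',R)$ does not depend on $R$, and so $g$ is a sum of contributions of single ballots. That is, $g(P)=\frac1\lambda\sum_{\beta\in P}q(\beta)$ for the neutral function $q(\beta)=g(\beta,\dots,\beta)$.

\smallskip\noindent{\em Step 4: the over-districts rule.}
Let $B$ be stable. Consider two districts $(\beta,\gamma,R)$ and $(\beta',\gamma',R)$, where $R$ now has $\lambda-2$ ballots. Exchanging $\beta$ and $\beta'$ and expanding gives
$$B\big(q(\beta)-q(\beta'),\,q(\gamma')-q(\gamma)\big)=0 .$$
So $B$ vanishes on every pair of vectors with sum zero. Consequently, the change in $F$ caused by replacing one representative $a$ with $b$ does not depend on the other representatives. Since $k$ such replacements lead from $F(a,\dots,a)=e_a$ to $F(b,\dots,b)=e_b$, the change is $(e_b-e_a)/k$. Therefore $F(\rho)=\frac1k\sum_de_{\rho_d}$.
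\end{proof}

\begin{corollary}\label{cor:private-distortion}
Let $m\ge3$, $k,\lambda\ge2$ and $n\ge\sqrt m$. Every gerrymander-proof cardinal mechanism with private lotteries and a common neutral in-district rule has distortion $\Omega(\sqrt m)$.
\end{corollary}

\begin{proof}
A mechanism that ignores the ballots has distortion at least $m$. Otherwise, by Theorem~\ref{thm:char}, it implements a point-voting scheme. Split the agents as evenly as possible into $t=\lfloor\sqrt m\rfloor$ groups. Each group has value $1/t$ for a common alternative $o$ and for $t-1$ alternatives of its own. By neutrality, $o$ wins with probability at most $1/t$. It has welfare $n/t$, and every other alternative has welfare at most $2n/t^2$. The distortion is thus at least $t/3$.
\end{proof}

Without neutrality there are other gerrymander-proof mechanisms, such as electing the first alternative in a fixed order that is the favorite of some agent. None of them approaches majority rule as the number of districts grows.

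\begin{theorem}\label{thm:rank}
Let $\lambda\ge m\ge2$ and $k\ge36$. If a gerrymander-proof mechanism with private lotteries is $(\frac1{24m},\delta)$-majoritarian, then $\delta\ge\frac1{2m+2}$.
\end{theorem}

\begin{proof}
Let $G(s)$ be the probability that $a$ wins in the two-party electorate in which it has $s$ supporters. Let $g_i\in\R^m$ be the distribution of $\rho_1$ when district $1$ contains $i$ of them. There is a nontrivial relation $\sum_{i=0}^mc_ig_i=0$. If we fix any placement of $j$ supporters in the other districts, the winning probability is linear in the distribution of $\rho_1$. Hence
$$\sum_{i=0}^mc_i\,G(i+j)=0\qquad\text{for }0\le j\le n-\lambda .$$
On an interval of more than $m$ integers, the solutions of this recurrence form a space of dimension $m$, because the shifts of $(c_i)$ are linearly independent.

Let $s=\lfloor n/(8m+8)\rfloor$ and define $M_{ij}=G(\lfloor n/2\rfloor+(2i-2j+1)s)$ for $0\le i,j\le m$. All arguments lie in $[0,3n/4]$. Each row of $M$ is obtained by reading the same positions in a window of $G$ of length $2ms+1$, and each window solves the recurrence. So $M$ has rank at most $m$ and is singular.

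Since $n\ge36m$, we have $s-1/2\ge n/(12m)-3/2\ge n/(24m)$. Each $M_{ij}$ is therefore within $\delta$ of $T_{ij}=\one[i\ge j]$. In the maximum row-sum norm, $\|T^{-1}\|=2$ and $\|M-T\|\le(m+1)\delta$. As $M$ is singular, $2(m+1)\delta\ge1$.
\end{proof}

One might hope to escape these results by tolerating a small dependence on the map. For two alternatives and margins of order $1/\sqrt k$, the next theorem shows that the dependence is at least a constant.

\begin{theorem}\label{thm:robust}
There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $m=2$, let $\lambda$ be even, and let $1/\sqrt k\le\varepsilon\le\varepsilon_0$. For every $(\varepsilon,\frac1{10})$-majoritarian mechanism with private lotteries, some electorate has two symmetric maps on which the winning probabilities differ by at least $c/(k\varepsilon^2)$.
\end{theorem}

\begin{proof}
Let $\eta$ be the largest such difference over two-party electorates. Say that a district has type $-1$, $0$ or $1$ if none, half or all of its agents support $a$. The sum $z$ of the types determines the electorate, in which $a$ has share $1/2+z/(2k)$. For each $z\in\{-k,\dots,k\}$, fix a vector of types with sum $z$, and let $G(z)$ be the probability that $a$ wins on it. With $T=\lceil2\varepsilon k\rceil$, we have $G(T)\ge0.9$, and $G(z)\le0.1$ for $z\le-T$.

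In each district $d$, the probability of naming $a$ under some type $\tau_d$ lies between the probabilities under the other two types. So there is a random type $\tau_d+\xi_d$, with $1\le|\xi_d|\le2$, that gives the same distribution of the representative as $\tau_d$. Take the $\xi_d$ to be independent. After exchanging the two alternatives if necessary, there is a set $J$ of $\ell=\lfloor k/4\rfloor$ districts with $\E[\xi_d]\le0$. The sum $\xi=\sum_{d\in J}\xi_d$ satisfies
$$\E[\xi]\le0,\qquad \E[\xi^2]\ge\ell,\qquad \mathrm{Var}(\xi)\le4\ell .$$
If $|z|\le k/2$, the types $(\tau_d)_{d\in J}$ can be completed to a vector with sum $z$. Replacing them by the random types does not change the winning probability, so
\begin{equation}\label{eq:harmonic}
\big|G(z)-\E[G(z+\xi)]\big|\le2\eta .
\end{equation}

Start a random walk at $T$ and run it for $N=\lceil CT^2/\ell\rceil$ independent steps distributed as $\xi$, where $C$ is a large constant. Note that $N\ge16C$, $N=O(Ck\varepsilon^2)$ and $2T\le2\sqrt{N\ell/C}$. The walk ends at or below $-T$ with probability at least $0.4$:
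\begin{itemize}
\item If $\mathrm{Var}(\xi)\ge\ell/2$, then $2T$ is at most $\sqrt{8/C}$ standard deviations of the total displacement. The claim follows from the Berry--Esseen theorem for its $N\ell$ bounded summands.
\item Otherwise, the displacement has mean at most $-N\sqrt{\ell/2}$ and standard deviation at most $2\sqrt{N\ell}$. The claim follows from Chebyshev's inequality.
\end{itemize}
Now choose $\varepsilon_0$ small in terms of $C$. Then $T\le k/4$, and by Kolmogorov's inequality the walk ever exceeds $k/2$ with probability at most $4N\ell/(k/4)^2=O(C\varepsilon^2)\le0.05$.

Stop the walk when it leaves $(-T,k/2]$, or after $N$ steps. It stops at or below $-T$ with probability at least $0.35$, so the expected final value of $G$ is at most $0.035+0.65<0.7$. By~\eqref{eq:harmonic}, this expectation is at least $0.9-2\eta N$. Hence $\eta\ge1/(10N)$.
\end{proof}

\section{Mechanisms with public lotteries}\label{sec:public}
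To see why public seeds help, consider two alternatives $a,b$ and a symmetric map. Let $s_d$ be the share of $a$ in district $d$, and $\bar s$ its national share. The {\sc Head-Start} mechanism works as follows:
\begin{itemize}
\item The seed of district $d$ is a uniform number $U_d\in(0,1)$. The representative is $a$ if $s_d+U_d\ge1$, and $b$ otherwise.
\item The winner is $a$ if it represents more than $\sum_dU_d$ districts, and $b$ otherwise.
\end{itemize}
The winner is a representative because $0<\sum_dU_d<k$.

\begin{theorem}\label{thm:two}
{\sc Head-Start} is gerrymander-proof, strategyproof, and $(\varepsilon,e^{-2k\varepsilon^2})$-majoritarian for every $\varepsilon>0$.
\end{theorem}

\begin{proof}
The variable $\one[\rho_d=a]-U_d$ is uniform on $(s_d-1,s_d]$; this is the subtractive dithering identity. So $a$ wins with probability $\Pr[V_1+\dots+V_k<k\bar s]$, where the $V_d$ are independent and uniform on $(0,1)$. This depends only on $\bar s$, and Hoeffding's inequality gives the error bound. For any values of the seeds, an additional vote for an alternative cannot make it lose, which gives strategyproofness.
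\end{proof}

For example, with $650$ districts a party with $53\%$ of the vote wins with probability about $99.6\%$ on every symmetric map. Under point-voting it wins with probability at most $53\%$.

With more alternatives there are two new difficulties. One name must convey a whole vector with an error whose distribution is known exactly. Also, the alternative that the vector favors may represent no district, and the probability of this event depends on the map. Our main theorem overcomes both.

Fix a point-voting scheme $q$. A {\em tally} is a function $\tau$ from ballots to $[0,1]^r$ whose first $m$ coordinates, indexed by $A$, are $q$. Let $z_d$ and $\bar z$ be its averages over district $d$ and over the electorate. Thus $z_{d,a}=x_{d,a}$ for $a\in A$.

The noise will come from the generalized hyperbolic secant distributions \citep{harkness1968}. For $t>0$, the probability density
\begin{equation}\label{eq:ghs}
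h_t(y)=\frac{2^{t-2}}{\pi\,\Gamma(t)}\,\Big|\Gamma\Big(\frac{t+\mathrm iy}2\Big)\Big|^2
=h_t(0)\prod_{j\ge0}\Big(1+\frac{y^2}{(t+2j)^2}\Big)^{-1}
\end{equation}
has moment generating function $(\cos s)^{-t}$ for $|s|<\pi/2$. In particular, it has mean $0$ and variance $t$, and $h_t*h_{t'}=h_{t+t'}$.

\begin{theorem}\label{thm:main}
Let $k\ge2$, and suppose that one of the following holds:
\begin{itemize}
\item[(a)] $\tau=q$. In this case let $L=192m$.
\item[(b)] All coordinates of $q$ are always at most $1-\gamma$, for some $\gamma>0$. In this case let $L=128mr/\gamma$.
\end{itemize}
For every measurable $f:\R^r\to\Delta(A)$, there is a mechanism with public lotteries with the following properties on every electorate and every $k$-bounded map. The representatives are independent, and $\rho_d$ has distribution $x_d$. The winner is distributed as the outcome of this experiment:
\begin{enumerate}
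\item Draw $H\in\R^r$ with independent coordinates of density $h_k$, and draw $a$ from $f(\bar z+\frac LkH)$.
\item With probability $1-e^{-k\bar x_a/L}$, elect $a$. Otherwise, draw the winner from $\bar x$.
\end{enumerate}
In particular, the mechanism is gerrymander-proof on $k$-bounded maps.
\end{theorem}

Each coordinate of the noise has standard deviation $L/\sqrt k$. The proof has three parts. We first build local elections from which every monomial in $z_d$ can be estimated without bias. We then show that these estimates, substituted into a slowly varying likelihood, give a positive number. The central body can therefore sample from the estimated likelihood, and thereby run exactly an experiment that depends on the unknown $z_d$. Finally, we design such an experiment whose result is always a representative.

\subsection{Transparent local elections}
For a vector $\alpha$ of $r$ nonnegative integers, write $|\alpha|=\sum_i\alpha_i$ and $z^\alpha=\prod_iz_i^{\alpha_i}$. Consider one district, and omit its index. A local election is {\em $\kappa$-transparent} if $\rho$ has distribution $x$, and the central body can compute random variables $K_\alpha$ from $\rho$, the seed and fresh randomness of its own, such that
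\begin{equation}\label{eq:transparent}
K_0=1,\qquad \E[K_\alpha\mid\rho]=z^\alpha\ \text{ for all }\alpha,\qquad \sum_{|\alpha|=j}|K_\alpha|\le2\kappa^j\ \text{ for all }j\ge1 .
\end{equation}
The conditioning on $\rho$ matters, because we will use the same name both as a source of information and as a candidate.

The {\sc Handicap} rule has a seed consisting of independent exponential variables $(E_a)_{a\in A}$ of mean $1$. It names the alternative $a$ that maximizes $x_a/E_a$.

\begin{lemma}\label{lem:clocks}
If $\tau=q$, then {\sc Handicap} is $3m$-transparent.
\end{lemma}

\begin{proof}
Let $T=E_\rho/x_\rho$, and let $E'_b=E_b-Tx_b$ for $b\ne\rho$. The joint density of $\rho=a$, $T=t$ and $E'_b=y_b\ge0$ for $b\ne a$ is
$$x_ae^{-tx_a}\prod_{b\ne a}e^{-tx_b-y_b}=x_a\cdot e^{-t}\cdot\prod_{b\ne a}e^{-y_b}.$$
The central body draws a fresh exponential variable $E'_\rho$ of mean $1$ and adds it to coordinate $\rho$ of the seed. It thereby obtains the vector
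$$Y=Tx+E',$$
where $T$ and the $m$ coordinates of $E'$ are independent exponential variables, jointly independent of $\rho$.

For an exponential variable $X$ of mean $1$ and an integer $i\ge1$, integration by parts gives $\E[(c+X)^i-i(c+X)^{i-1}]=c^i$. Conditioning on $T$, we get for $|\alpha|=j$ that
\begin{equation}\label{eq:moment}
\E\Big[\prod_{b:\,\alpha_b>0}\big(Y_b^{\alpha_b}-\alpha_bY_b^{\alpha_b-1}\big)\Big]=\E[T^j]\,x^\alpha=j!\,x^\alpha .
\end{equation}
To make the estimates bounded, let $W=\sum_bY_b=T+\sum_bE'_b$ and $U=Y/W$. A sum of independent exponential variables of mean $1$ is independent of their proportions. So $W$ is independent of $U$, and $\E[W^i]=(m+i)!/m!$. Define
$$K_\alpha=\frac1{j!}\sum_{S\subseteq\{b:\,\alpha_b>0\}}(-1)^{|S|}\,\frac{(m+j-|S|)!}{m!}\,\Big(\prod_{b\in S}\alpha_b\Big)\,U^{\alpha-\one_S}.$$
Expanding~\eqref{eq:moment} with $Y=WU$ gives $\E[K_\alpha]=x^\alpha$. The same holds conditionally on $\rho$, since $U$ is independent of $\rho$.

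For the bound, fix $S$ of size $s\le j$, and put $i=j-s$ and $\alpha'=\alpha-\one_S$. We have
$$\prod_{b\in S}(\alpha'_b+1)\le2^i,\qquad \sum_{|\alpha'|=i}U^{\alpha'}\le\Big(\sum_bU_b\Big)^i=1,\qquad \frac{(m+i)!}{m!}\le(m+1)^i\,j!\,.$$
Therefore
$$\sum_{|\alpha|=j}|K_\alpha|\le\sum_{s=0}^j\frac{m^s}{s!}(2m+2)^{j-s}\le e^{1/2}(2m+2)^j\le2(3m)^j.\qedhere$$
\end{proof}

For a general tally, the district slightly tilts its lottery in a direction prescribed by the seed.

\begin{lemma}\label{lem:tilt}
If all coordinates of $q$ are always at most $1-\gamma$, then every tally admits a $(2mr/\gamma)$-transparent local election.
\end{lemma}

\begin{proof}
The seed has three independent parts: a uniform alternative $b$, a uniform sign $\sigma\in\{-1,1\}$, and a nonzero index $\alpha^*$. To draw $\alpha^*$, choose $j\ge1$ with probability $2^{-j}$ and add up $j$ independent, uniformly chosen standard basis vectors of $\R^r$. Then $\pi_\alpha=\Pr[\alpha^*=\alpha]\ge(2r)^{-|\alpha|}$ for $\alpha\neq0$.

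The district names $b$ with probability $x_b(1+\sigma\gamma z^{\alpha^*})$, which lies in $[0,1]$ because $x_b\le1-\gamma$. Otherwise, it names $a\ne b$ with conditional probability $x_a/(1-x_b)$. Averaging over $\sigma$ shows that $\rho$ has distribution $x$. Let $K_0=1$, and for $\alpha\ne0$ let
$$K_\alpha=\frac{m\,\sigma}{\gamma\,\pi_\alpha}\,\one[\alpha^*=\alpha\text{ and }\rho=b].$$
For every $a\in A$,
$$\E\big[K_\alpha\one[\rho=a]\big]=\frac1\gamma\,\E\big[\sigma x_a(1+\sigma\gamma z^\alpha)\big]=x_az^\alpha .$$
At most one $K_\alpha$ with $\alpha\ne0$ is nonzero, and its absolute value is at most $(m/\gamma)(2r)^{|\alpha|}\le(2mr/\gamma)^{|\alpha|}$.
\end{proof}

\subsection{Gentle likelihoods}
Call a real power series $P(z)=\sum_\alpha P_\alpha z^\alpha$ {\em $\eta$-gentle} if $P_0>0$ and $|P_\alpha|\le P_0\,\eta^{|\alpha|}$ for all $\alpha$. For $\eta<1$ it converges absolutely on $[0,1]^r$. The product of an $\eta$-gentle and an $\eta'$-gentle series is $(\eta+\eta')$-gentle, since
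$$\sum_{\alpha'\le\alpha}\eta^{|\alpha'|}(\eta')^{|\alpha-\alpha'|}\le(\eta+\eta')^{|\alpha|}.$$
Given a $\kappa$-transparent election with $\kappa\ge1$, define $\Lambda P=\sum_\alpha P_\alpha K_\alpha$. The central body can evaluate this linear functional without knowing $z$.

\begin{lemma}\label{lem:positive}
If $P$ is $\eta$-gentle and $\kappa\eta\le0.3$, then $\Lambda P$ converges absolutely, $\Lambda P>0$ always, and $\E[\Lambda P\mid\rho]=P(z)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:transparent}, $\sum_{\alpha\ne0}|P_\alpha K_\alpha|\le2P_0\sum_{j\ge1}0.3^j=\frac67P_0$. This gives the first two claims, and dominated convergence gives the third.
\end{proof}

The next lemma is the reason for our choice of noise. Its bound is uniform in $t$, which lets us treat districts of all sizes together.

\begin{lemma}\label{lem:noise}
For $0<t\le1$, $L>16$ and $s\in\R^r$, the function $\ell_s(z)=\prod_{i=1}^rh_t(s_i-tz_i/L)$ is given on $[0,1]^r$ by a $(16/L)$-gentle series.
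\end{lemma}

\begin{proof}
Fix $y\in\R$. By~\eqref{eq:ghs},
$$\frac{h_t(y-\zeta)}{h_t(y)}=\prod_{j\ge0}(1+\delta_j)^{-1},\qquad\text{where }\delta_j=\frac{\zeta^2-2y\zeta}{(t+2j)^2+y^2}.$$
Separating the term $j=0$, and comparing the second sum below with an integral, we have
$$\sum_{j\ge0}\frac1{(t+2j)^2}\le\frac1{t^2}+\frac{\pi^2}{24},\qquad \sum_{j\ge0}\frac{2|y|}{(t+2j)^2+y^2}\le\frac1t+\frac\pi2 .$$
So for complex $|\zeta|\le t/8$,
$$\sum_j|\delta_j|\le\frac{1+\pi^2/24}{64}+\frac{1+\pi/2}8<\frac12 .$$
The product is therefore analytic on this disc and has modulus at most $2$. Substitute $\zeta=tz_i/L$, so that the disc becomes $|z_i|\le L/8$. By Cauchy's estimate, the coefficient of $z_i^j$ has modulus at most $2(8/L)^j\le(16/L)^j$ for $j\ge1$. The $r$ factors of $\ell_s$ involve distinct variables, so their product is $(16/L)$-gentle.
\end{proof}

\subsection{The over-districts rule}
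We can now put the pieces together.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every district runs the $\kappa$-transparent election of Lemma~\ref{lem:clocks} in case (a), or of Lemma~\ref{lem:tilt} in case (b). In both cases $L=64\kappa$, so Lemma~\ref{lem:positive} applies to all $(19/L)$-gentle series. Let $\Lambda_d$ be the functional of district $d$, computed with independent randomness for different districts. Put $t_d=kn_d/n$. Then $0<t_d\le1$ and $\sum_dt_d=k$. Let $\ell_{d,s}$ be the series of Lemma~\ref{lem:noise} with $t=t_d$.

\smallskip\noindent{\em Marks.}
Once a provisional winner $a$ is known, each district will receive one of three marks: {\em confirm}, {\em heads} or {\em tails}. With $u=t_d/L$, define the following power series in $z_a$, which also depend on $d$, $a$ and $\rho_d$:
\begin{align*}
\psi_d^{\rm confirm}&=\one[\rho_d=a]\,\frac{1-e^{-uz_a}}{z_a},\\
\psi_d^{\rm heads}&=e^{-uz_a}-\tfrac12\big(1-\psi_d^{\rm confirm}\big),\\
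\psi_d^{\rm tails}&=\tfrac32\big(1-\psi_d^{\rm confirm}\big)-e^{-uz_a}.
\end{align*}
They sum to $1$. The first is either zero or equal to $\sum_{j\ge0}u(-uz_a)^j/(j+1)!$, which is $u$-gentle. Since $u\le1/64$, the other two have constant term at least $1/2-3u/2>0.47$. For $j\ge1$, their coefficient of $z_a^j$ is at most $(1+3u/4)u^j$ in absolute value. So each of the three series is zero or $(3/L)$-gentle, and its product with $\ell_{d,s}$ is zero or $(19/L)$-gentle.

\smallskip\noindent{\em The rule.}
The central body proceeds as follows.
\begin{enumerate}
\item Independently for each $d$, draw $s_d\in\R^r$ from the density $s\mapsto\Lambda_d\ell_{d,s}$.
\item Draw a provisional winner $a$ from $f\big(\frac Lk\sum_ds_d\big)$.
\item Independently for each $d$, draw a mark $\mu_d$, choosing the mark $\mu$ with probability $\Lambda_d(\ell_{d,s_d}\psi_d^\mu)/\Lambda_d\ell_{d,s_d}$.
\item If some mark is {\em confirm}, elect $a$.
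\item Otherwise, lay out the districts as arcs of lengths $n_d/n$ on a circle of length $1$. Take the two districts that contain a uniformly random point and its antipode. If their marks differ, elect the representative of the one marked {\em heads}. If their marks agree, choose between their representatives with a fair coin.
\end{enumerate}

\smallskip\noindent{\em The rule is well defined.}
The function in Step 1 is positive by Lemma~\ref{lem:positive}. The coefficient of $z^\alpha$ in $\ell_{d,s}$ is dominated by $\ell_{d,s}(0)(16/L)^{|\alpha|}$, so we may integrate over $s$ term by term. Since $\int\ell_{d,s}(z)\,ds=1$ for all $z\in[0,1]^r$, the constant coefficient integrates to $1$ and all others integrate to $0$. Hence $\int\Lambda_d\ell_{d,s}\,ds=1$.

The probabilities in Step 3 are nonnegative by Lemma~\ref{lem:positive}, and they sum to $1$ by linearity. A district can confirm only if $\rho_d=a$, so the winner is always a representative. The two districts in Step 5 are almost surely distinct, since no arc is longer than $1/2$.

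\smallskip\noindent{\em Averaging over the seeds.}
Given the representatives and the functionals $\Lambda_d$, the denominators in Step 3 cancel the densities in Step 1. The joint density of $(s_d)_d$, $a$ and $(\mu_d)_d$ is therefore
$$f_a\Big(\frac Lk\sum_ds_d\Big)\prod_d\Lambda_d\big(\ell_{d,s_d}\psi_d^{\mu_d}\big).$$
Given only the representatives, the $\Lambda_d$ are independent. By Lemma~\ref{lem:positive}, the joint density given the representatives is
$$f_a\Big(\frac Lk\sum_ds_d\Big)\prod_d\ell_{d,s_d}(z_d)\,\psi_d^{\mu_d}(z_d).$$
We read off two facts from this expression.

First, the $s_d$ are independent of each other and of the representatives, and $s_d$ equals $t_dz_d/L$ plus independent noise of density $h_{t_d}$ in each coordinate. Since $\sum_dt_dz_d=k\bar z$ and $\sum_dt_d=k$, the vector $\frac Lk\sum_ds_d$ is distributed as $\bar z+\frac LkH$. So $a$ has the distribution claimed in the theorem.

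Second, given $a$, the pairs $(\rho_d,\mu_d)$ are independent across districts. Here $\rho_d$ has distribution $x_d$, and given $\rho_d$ the mark is $\mu$ with probability $\psi_d^\mu(z_d)$.

\smallskip\noindent{\em The distribution of the winner.}
Condition on $a$, evaluate all series at the true $z_d$, and let $c_d=e^{-t_dx_{d,a}/L}$. Averaged over $\rho_d$, district $d$ confirms with probability $1-c_d$, and receives each of the other two marks with probability $c_d/2$. So Step 4 elects $a$ with probability $1-\prod_dc_d=1-e^{-k\bar x_a/L}$.

We may draw the pair of Step 5 in advance; suppose that it is $\{d,d'\}$. Given that $d'$ does not confirm, its mark is a fair coin. District $d$ is then chosen with probability $3/4$ if its own mark is {\em heads}, and $1/4$ if it is {\em tails}. For every value of $\rho_d$, the definition of the marks gives
$$\tfrac34\,\psi_d^{\rm heads}+\tfrac14\,\psi_d^{\rm tails}=\frac{c_d}2 .$$
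Hence the probability that nobody confirms, $d$ is chosen and $\rho_d=b$ is
$$x_{d,b}\cdot\frac{c_d}2\cdot\prod_{d''\ne d}c_{d''}=\frac{x_{d,b}}2\,e^{-k\bar x_a/L}.$$
District $d$ belongs to the pair with probability $2n_d/n$. Summing over $d$, Step 5 is reached and elects $b$ with probability $\bar x_b\,e^{-k\bar x_a/L}$, as required.
\end{proof}

Some assumption such as (b) is needed for general tallies. Suppose that $q$ always selects the first choice, and that the number of agents with each first choice is a multiple of $\lambda$. On some symmetric map, every district is then unanimous about its first choice and must name it. A gerrymander-proof mechanism with these local lotteries therefore cannot use anything but the first choices of such an electorate.

\subsection{Voting rules and distortion}
We have $(\cos s)^{-k}\le e^{ks^2}$ for $|s|\le1$. The exponential moment method, with $s=\varepsilon/(2L)$ and $s=\sqrt{\ln(2r)/k}$ respectively, gives
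\begin{equation}\label{eq:tail}
\Pr\Big[\big\|\tfrac LkH\big\|_\infty\ge\varepsilon\Big]\le2r\,e^{-k\varepsilon^2/(4L^2)},\qquad
\E\Big[\big\|\tfrac LkH\big\|_\infty\Big]\le2L\sqrt{\frac{\ln(2r)}k},
\end{equation}
for $0<\varepsilon\le1$ and $k\ge\ln(2r)$. The first bound does not need the condition on $k$.

For a positional scoring rule, let $q$ be given by its nonnegative scores, normalized to sum to $1$. For {\sc Range-Voting}, let $q(v)=v$. Theorem~\ref{thm:main}(a) with $f=\arg\max$ yields the following, since the leading alternative has $\bar x_a\ge1/m$.

\begin{corollary}\label{cor:scoring}
For every $k\ge2$, each positional scoring rule and {\sc Range-Voting} has a mechanism with in-district rule {\sc Handicap} that is gerrymander-proof on $k$-bounded maps and has the following guarantee. An alternative whose average normalized score exceeds all others by at least $2\varepsilon$ wins with probability at least
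$$1-2m\,e^{-k\varepsilon^2/(4L^2)}-e^{-k/(mL)},\qquad\text{where }L=192m .$$
\end{corollary}

Next, let $\mathcal R$ be any centralized rule that depends only on the frequencies of the $m!$ rankings.

\begin{corollary}\label{cor:all}
Let $q$ be an ordinal point-voting scheme with all $p_j>0$. For every such $\mathcal R$ and every $k\ge2$, there is a mechanism with public lotteries that is gerrymander-proof on $k$-bounded maps, has representatives distributed according to $q$, and has the following guarantee for $0<\varepsilon\le1$. If $\mathcal R$ elects $a$ whenever all frequencies are within $\varepsilon$ of the true ones, then $a$ wins with probability at least $1-Ce^{-ck\varepsilon^2}$. Here $C,c>0$ depend only on $m$ and $q$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}(b) to the tally consisting of $q$ and the indicator vector of the ranking. Fix an enumeration of the rational distributions over rankings. Given noisy frequencies, let $f$ apply $\mathcal R$ to the first distribution whose $\ell_\infty$ distance from them is within $1/k$ of the infimum. This distribution is within $2\|\frac LkH\|_\infty+1/k$ of the true one. If $\varepsilon\ge3/k$, the claim follows from~\eqref{eq:tail} applied to $\varepsilon/3$, together with $\bar x_a\ge\min_jp_j$. For smaller $\varepsilon$ it holds by taking $C$ large.
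\end{proof}

\begin{corollary}\label{cor:distortion}
There are mechanisms with public lotteries that are gerrymander-proof on $k$-bounded maps and have the following distortion on these maps:
\begin{itemize}
\item at most $1+\varepsilon$ for cardinal ballots, if $0<\varepsilon\le1$ and $k\ge Cm^4\log m/\varepsilon^2$ for an absolute constant $C$;
\item $O(\sqrt m)$ for ordinal ballots, if $k$ is sufficiently large in terms of $m$.
\end{itemize}
\end{corollary}

\begin{proof}
For the first claim, use Corollary~\ref{cor:scoring} for {\sc Range-Voting}, so that $\bar x_a=\SW(a)/n$. The provisional winner satisfies $\bar x_a\ge\max_b\bar x_b-2\|\frac LkH\|_\infty$. The fallback loses at most $\bar x_ae^{-k\bar x_a/L}\le L/k$ in expectation. By~\eqref{eq:tail}, the total expected loss per agent is $O(m\sqrt{\log m/k})$, while the optimal welfare per agent is at least $1/m$.

For the second claim, we use the theorem of \citet{ebadian2022} that every profile of rankings admits a lottery whose expected welfare is at least $1/D$ of the optimum for all consistent unit-sum valuations, where $D=O(\sqrt m)$. For each rational distribution over rankings, let $\mathcal R$ return such a lottery for one profile with these frequencies. Apply the construction of Corollary~\ref{cor:all} with the scheme of \citet{boutilier2015}, for which $p_j\ge1/(2m)$.

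Assign to each ranking the average valuation of the agents who hold it, or the uniform valuation if there are none. Suppose that the distribution passed to $\mathcal R$ is at total variation distance $\delta$ from the true one. The welfare per agent of every alternative then differs by at most $\delta$ between the two distributions. So the provisional winner has expected welfare per agent at least $(\max_b\SW(b)/n-\delta)/D-\delta$. For fixed $m$, both $\E[\delta]$ and the probability of the fallback tend to $0$ as $k\to\infty$, uniformly over electorates. The distortion is therefore at most $D+o(1)$.
\end{proof}

The second bound matches the $\Omega(\sqrt m)$ lower bound of \citet{boutilier2015} for centralized rules.

Finally, Theorem~\ref{thm:two} and Corollary~\ref{cor:scoring} for {\sc Plurality} respect majorities with a margin of $O(1/\sqrt k)$, for fixed $m$ and any fixed error probability. This order is already forced by the use of one name per district.

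\begin{theorem}\label{thm:margin}
For every $m\ge2$ there is $c>0$ such that, for all sufficiently large $k$ and all $\lambda$ divisible by $m$, no mechanism with public lotteries is $(c/\sqrt k,\frac14)$-majoritarian, whether or not it is gerrymander-proof.
\end{theorem}

\begin{proof}
Let $v=1/(4m^2(m+1))$ and $c=v/8$. Draw the shares $s_d$ of party $a$ independently and uniformly from $\{0,1/m,\dots,1\}$, and let $S=\sum_ds_d-k/2$. Let $W_+$ and $W_-$ be the events that $S$ and $-S$, respectively, lie in $[c\sqrt k,2c\sqrt k]$. They have the same probability $p$. Since $\mathrm{Var}(s_d)\in[1/12,1/6]$, the central limit theorem gives $p\ge c/2$ for large $k$. For a $(c/\sqrt k,\frac14)$-majoritarian mechanism, the probability that $W_+\cup W_-$ occurs and the majority loses is at most $p/2$.

Fix all seeds and all other randomness of the mechanism. Each district now maps $m+1$ possible shares to $m$ names. With probability at least $2/(m+1)$, its name is consistent with two or more shares, and then the conditional variance of $s_d$ is at least $1/(4m^2)$. So with probability $1-o(1)$, the variance of $S$ given the vector $\rho$ of representatives is at least $vk$.

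Given $\rho$, the shares remain independent and bounded. A normal density with variance at least $vk$ has slope at most $1/(4vk)$ in absolute value. Our two intervals have length $c\sqrt k$ and differ by a shift of $3c\sqrt k$. For the vectors $\rho$ above, the Berry--Esseen theorem therefore gives
$$\big|\Pr[W_+\mid\rho]-\Pr[W_-\mid\rho]\big|\le c^2/v+o(1)\le p/4+o(1).$$
The winner is determined by $\rho$. Hence the probability that $W_+\cup W_-$ occurs and the majority loses is at least
$$\E\big[\min\{\Pr[W_+\mid\rho],\Pr[W_-\mid\rho]\}\big]\ge3p/4-o(1).$$
The error terms are uniform over the randomness that we fixed. Averaging over it gives a contradiction for large $k$.
\end{proof}

\section{Open Problems}
Our accuracy bounds are tight in $k$, but we have not optimized their dependence on $m$. It would be interesting to know whether exact gerrymander-proofness increases the number of districts needed for distortion $1+\varepsilon$, and whether three or more alternatives admit an over-districts rule as simple as that of {\sc Head-Start}. For private lotteries, a classification without neutrality remains open, as does the best quantitative version of Theorem~\ref{thm:rank} for approximately gerrymander-proof mechanisms. Finally, our guarantees need the seeds to be drawn after the map is fixed, and one can ask what survives when the mapmaker can predict some of them.

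\end{document}
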